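# Mean-Varying Prompts with Descriptors Help Attention Learn Hidden Polynomial Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang & Ge (2024) studied in-context linear regression on prompts whose Gaussian input mean varies and is supplied as a task descriptor. We show that such prompts also make nonlinear features easy to learn. Assume isotropic Gaussian inputs and bounded labels, and let the tasks be otherwise arbitrary. We train one linear attention head, with weight decay and a fixed degree-$q$ polynomial embedding, on $\widetilde O(d^q)$ prompts in dimension $d$. One example per prompt is enough. Gradient flow converges to a global minimum from almost every initialization, and its query matrix yields a set of features whose size is bounded independently of $d$. A fixed softmax head on these features then predicts in context, without descriptors and with a context length independent of $d$. Its loss is within $\epsilon$ of the best model that applies a task-dependent Lipschitz link to a fixed number of shared polynomials of degree $q$. The exponent $q$ is optimal for prompts of bounded length, and depends on neither the link nor $\epsilon$. The constants are large, and in general not explicit. If the mean does not vary, no fixed exponent is possible for statistical query learners, even when $q=1$.

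## 1. Introduction

A Transformer performs in-context learning (ICL) when it answers a query using labelled examples in its prompt. Following Garg et al. (2022), theory has mostly examined this ability on linear functions, where trained linear attention takes a step of preconditioned gradient descent (Zhang et al., 2024). Huang & Ge (2024) added a *task descriptor*. In their model the input mean changes from prompt to prompt, the descriptor reports it, and training teaches the model to subtract it. Nguyen et al. (2026) measure how many examples a description can replace.

For nonlinear tasks, pretraining must also find the features that the tasks share. A standard model is

$$f_\tau(x)=g_\tau\big(p_1(x),\dots,p_r(x)\big),\qquad x\in\mathbb R^d, \tag{1}$$

with shared polynomials $p_a$ of degree $q$ and a link $g_\tau$ that depends on the task $\tau$. The polynomials have only $O(d^q)$ parameters, but with independent Gaussian examples the cost of finding them depends on the link. Already for $q=1$, gradient methods are governed by its information exponent (Ben Arous et al., 2021), and statistical query methods by its generative exponent (Damian et al., 2024). Both can be arbitrarily large. The pretraining bound of Oko et al. (2024) for ICL inherits this dependence, and Letey et al. (2026) find that linear attention on centered inputs sees only the linear part of the link. For $q\ge2$, Wang et al. (2024) reach $\widetilde O(d^q)$ samples for a special class of polynomials and links with a nonzero linear part.

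In this paper we show that mean-varying prompts remove the link from the exponent. Attention finds adequate features from $\widetilde O(d^q)$ prompts, for every Lipschitz link and all polynomials of degree $q$. The guarantee is agnostic: the tasks need not have the form (1), and we compete with the best model that does.

Several earlier results show that richer data can bypass such barriers. Bshouty et al. (2005) learn Boolean formulas from correlated examples. Cornacchia et al. (2025) show that a random shift of the inputs makes single-index models and juntas easy. The closest work is that of Diakonikolas et al. (2024). They learn (1) agnostically for $q=1$ using label queries at chosen points, through the outer product of a smoothed gradient. For $q=1$ our attention head recovers the leading directions of that matrix from passive prompts. For $q\ge2$ a new argument is needed, because the model may depend on all $d$ directions. We know of no earlier agnostic algorithm for this class whose exponent is independent of the link and the accuracy, even with label queries.

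## 2. Setup: Mean-Varying Nonlinear Regressions

Let $\gamma=\mathcal N(0,I_d)$. Inner products and norms of functions are those of $L^2(\gamma)$. Let $H_j$ be the span of the Hermite polynomials of degree exactly $j$, with orthonormal basis $(h_\alpha)_{|\alpha|=j}$.

A task $\tau$ is any conditional law of a label $y\in[-1,1]$ given $x$. We write $f_\tau(x)=\mathbb E[y\mid x,\tau]$. Tasks come from an arbitrary distribution $\mathcal D$. Fix $\rho\in(0,1)$ and put $\sigma=\sqrt{1-\rho}$.

**Input sequence with descriptors.**

1. Draw $\tau\sim\mathcal D$ and, independently, $\mu\sim\mathcal N(0,\rho I_d)$.
2. Draw $x_1,\dots,x_n,x_{\rm query}$ independently from $\mathcal N(\mu,\sigma^2I_d)$.
3. Draw their labels independently according to $\tau$.
4. Return $(\mu,x_1,y_1,\dots,x_n,y_n,x_{\rm query})$.

Up to scale, this is the input law of Huang & Ge (2024) with $\Lambda=(\sigma^2/\rho)I_d$. Each input has marginal law $\gamma$. We write $\bar\mu=\mu/\sqrt\rho$, and $z=(x-\mu)/\sigma$ for the standardized input.

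**Embedding matrix.** Let $\phi(\mu,x)\in\mathbb R^N$ list any basis of the polynomials of degree at most $q$ in $(\mu,x)$ that is orthonormal under the law of $(\mu,x_1)$. Thus $N\le(3d)^q$. The embedding is

$$E=\begin{pmatrix}\phi(\mu,x_1)&\cdots&\phi(\mu,x_n)&\phi(\mu,x_{\rm query})\\ y_1&\cdots&y_n&0\end{pmatrix}.$$

For $q=1$ this is the embedding of Huang & Ge, whitened and with a constant coordinate added.

**Model architecture.** We use one linear self-attention head whose value map reads the label. With unconstrained key and query matrices $K,Q\in\mathbb R^{N\times N}$, its prediction is

$$\hat y=\bar\phi^{\top}KQ^\top\phi(\mu,x_{\rm query}),\qquad \bar\phi=\frac1n\sum_{i=1}^n y_i\,\phi(\mu,x_i). \tag{2}$$

**Training procedure.** Given $T$ independent prompts and their query labels, we run gradient flow on

$$\widehat L_\lambda(K,Q)=\frac1{2T}\sum_{t=1}^T(\hat y_t-y_{t,\rm query})^2+\frac\lambda2\big(\|K\|_F^2+\|Q\|_F^2\big). \tag{3}$$

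**Learned features.** Column $c$ of $Q$ defines a polynomial $Q_c^\top\phi$. Expand it in the basis $h_\alpha(z)h_\beta(\bar\mu)$. For $1\le j\le q$, arrange the coefficients with $|\alpha|=j$ in a matrix $Q^{(j)}$ with rows $\alpha$ and columns $(\beta,c)$. Let $V_j\subseteq H_j$ be spanned by its left singular vectors with singular value above $\lambda^{3/2}$. Let $\psi:\mathbb R^d\to\mathbb R^m$ list orthonormal bases of $V_1,\dots,V_q$. For $q=1$, this keeps the leading directions in which the query map reads $x$.

**Test-time head.** Cover $[-2\lambda^{-3},2\lambda^{-3}]^m$ by a grid of side $\lambda^3/2$, and treat the rest of $\mathbb R^m$ as one more cell. Let $e(x)$ be the one-hot encoding of the cell of $\psi(x)$. On a test prompt with $n'$ examples, predict

$$\tilde y=\sum_{i=1}^{n'}\operatorname{softmax}_i\!\big(2\log n'\cdot e(x_i)^\top e(x_{\rm query})\big)\,y_i. \tag{4}$$

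This head has no further trained parameters and reads no descriptor. Test prompts are generated as above with any $\rho'\in[0,1)$ in place of $\rho$. The choice $\rho'=0$ gives ordinary prompts with independent inputs from $\gamma$.

**Benchmark.** Let $\mathcal G$ be the set of $\Gamma$-Lipschitz functions $\mathbb R^r\to[-1,1]$. Let $p=(p_1,\dots,p_r)$ range over polynomials of degree at most $q$ with $\|p_a\|\le1$. For a loss $\ell$ and $x\sim\gamma$, define

$$\mathrm{OPT}(\ell)=\inf_p\ \mathbb E_\tau\inf_{g\in\mathcal G}\mathbb E\big[\ell(g(p(x)),y)\mid\tau\big].$$

We use $\ell_2(t,y)=(t-y)^2$ and $\ell_1(t,y)=(1-ty)/2$.

## 3. Mean-Varying Prompts Help Attention Learn Hidden Features

**Theorem 3.1 (Main result).** *Fix integers $q,r\ge1$, a constant $\Gamma\ge1$, and $\rho,\epsilon\in(0,1)$. There is $\lambda_0=\lambda_0(q,r,\Gamma,\rho,\epsilon)>0$ such that the following holds for all $0<\lambda\le\lambda_0$, all $d,n\ge1$ and every $\mathcal D$. Suppose $T\ge3$ and*

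$$\frac{T}{\log^{q+1}T}\ge C_q\lambda^{-12}d^q,\qquad n'\ge\exp(\lambda^{-5}), \tag{5}$$

*where $C_q$ depends only on $q$.*

1. *From almost every initialization, gradient flow on (3) converges to a global minimizer.*
2. *With probability at least $0.99$ over the training prompts, every $(K,Q)$ whose objective is within $\eta=\lambda^2/(8\cdot9^q)$ of the minimum gives*
$$\mathbb E(\tilde y-y_{\rm query})^2\le\mathrm{OPT}(\ell_2)+\epsilon.$$
*If the labels are $\pm1$, then also $\Pr[\operatorname{sign}\tilde y\ne y_{\rm query}]\le\mathrm{OPT}(\ell_1)+\epsilon$.*

*If $q=1$ and $\sigma\le\epsilon/(12\Gamma\sqrt r)$, one can take $\lambda_0=\sigma^2\epsilon^2/(1300\,\Gamma^2r)$.*

**Corollary 3.2.** *Let the labels be $\pm1$. For $\lambda$ small enough in terms of $q,r,\rho,\epsilon$, the conclusion of Theorem 3.1 on classification error holds against all classifiers $b_\tau(\operatorname{sign}p_1,\dots,\operatorname{sign}p_r)$. Here the $p_a$ are shared polynomials of degree at most $q$, and $b_\tau$ is any Boolean function.*

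*Remark 3.3.* Minimizing (3) is equivalent to a convex problem (Lemma A.1), so an $\eta$-minimizer can be found in time $d^{O(q)}$ for fixed $\lambda$ and $n$. When $\mathcal D$ is a single task, Corollary 3.2 therefore learns polynomial threshold functions agnostically with an exponent independent of $\epsilon$. From independent examples, even halfspaces have statistical query complexity $d^{\mathrm{poly}(1/\epsilon)}$ (Diakonikolas et al., 2021).

**What the attention gradient measures.** The descriptor makes every $u(z)$ with $u\in H_j$, $j\le q$, available as a key and as a query. The correlation of this key–query pair with the target is

$$M(u):=\mathbb E\big[y_1u(z_1)\,y_{\rm query}u(z_{\rm query})\big]=\mathbb E_{\tau,\mu}\Big(\mathbb E_z\big[f_\tau(\mu+\sigma z)u(z)\big]\Big)^2. \tag{6}$$

It is an average of squares, so different prompts cannot cancel. For example, let $f=\sum_lc_lh_l(w^\top x)$ with $|w|=1$, and let $u(z)=v^\top z$. Gaussian integration by parts gives

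$$M(u)=\sigma^2(v^\top w)^2\sum_{l\ge1}l\,\rho^{\,l-1}c_l^2 .$$

At $\rho=0$ only $c_1$ survives. For $\rho>0$, every nonconstant Hermite component of the link contributes.

For general $q$, let $u\diamond w$ be the Wick product of $u\in H_j$ and $w\in H_l$, that is, the component of $uw$ in $H_{j+l}$. Then

$$\mathbb E\big[u(z)\,w(\bar\mu)\mid x\big]=\sigma^j\rho^{l/2}\,(u\diamond w)(x). \tag{7}$$

A product of high degree thus splits into one factor on the standardized input and one on the descriptor. Squaring in (6) removes the need to know the second factor. So attention can detect the factors of a hierarchical model one at a time.

## 4. What the Result Needs

The first statement shows that the number of prompts in (5) is optimal up to logarithms for bounded $n$.

**Proposition 4.1 (Samples).** *For each $q$ there are $\epsilon_q,c_q>0$ such that the following holds for large $d$. Suppose a learner achieves squared loss $\mathrm{OPT}(\ell_2)+\epsilon_q$ with probability $3/4$ for every $\mathcal D$, with $r=\Gamma=1$ and $\rho'=0$. Then $T(n+1)+n'\ge c_qd^q$.*

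Next, the examples in a prompt must share a varying mean. Call a prompt *unlinked* if its inputs are independent draws from $\gamma$. This covers a fixed mean. It also covers shuffled data, in which each example has its own independent mean and carries it as a descriptor. A *statistical query* returns, within tolerance $t$, the expectation of any $[-1,1]$-valued function of a whole labelled training prompt.

**Proposition 4.2 (Mean variation).** *For every $k\ge3$ there is a nonzero $1$-Lipschitz $g:\mathbb R\to[-1,1]$ with the following property. Take a single task with $\pm1$ labels of mean $g(w^\top x)$, where $w$ is a uniformly random unit vector. Let training and test prompts be unlinked and contain at most $d/16$ inputs. If a learner makes $S$ statistical queries with $S/t^2=o(d^{k/2-1})$, then for some valid oracle its expected squared test loss is at least $\mathrm{OPT}(\ell_2)+\|g\|^2-o(1)$.*

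On mean-varying prompts, by contrast, $d^2$ queries of tolerance $\widetilde\Omega(1/d)$ suffice for every $k$. They estimate the quadratic form $M$ on $H_1$, which has trace at most one, and its leading eigenspace can replace $V_1$ in our proof.

Finally, the head (2) can be blind without the descriptor.

**Proposition 4.3 (Descriptors).** *Let $q=n=1$, and replace $\phi(\mu,x)$ by $(1,x)$. For every $\rho\in(0,1)$ there is a nonconstant $1$-Lipschitz $g:\mathbb R\to[-1,1]$ such that, for $\pm1$ labels of mean $g(w^\top x)$, the population loss is the same function of $(K,Q)$ for all unit vectors $w$.*

Like the separation of Huang & Ge, this last one concerns the architecture. An unrestricted algorithm could resample $\mu$ from its conditional law given the inputs.

## 5. Conclusions and Limitations

For linear tasks, a varying mean is a nuisance that the descriptor removes. For nonlinear tasks, the two together let attention find hidden polynomial features at nearly the cost of their parameter count, whatever the Lipschitz link.

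Our inputs are Gaussian with isotropic covariances, and the polynomial embedding is fixed. The test-time head is constructed from the trained query matrix and is not itself trained. Its context length is independent of $d$ but very large. Apart from the explicit case with $q=1$, the constant $\lambda_0$ comes from a compactness argument. We prove no convergence rate for gradient flow: the running time in Remark 3.3 is that of a convex solver.

## A. Omitted Proofs

### A.1. Proof Sketch

Write $A=KQ^\top$. Let $\widehat L(A)$ be the first term of (3) and $L(A)$ its expectation. Put $\widehat\Phi=\widehat L+\lambda\|\cdot\|_*$ and $\Phi=L+\lambda\|\cdot\|_*$, where $\|\cdot\|_*$ is the nuclear norm. We start with optimization.

**Lemma A.1.** *We have $\widehat L_\lambda(K,Q)\ge\widehat\Phi(KQ^\top)$ and $\min\widehat L_\lambda=\min\widehat\Phi$. Gradient flow on $\widehat L_\lambda$ converges to a global minimizer from almost every initialization.*

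Call subspaces $V_j\subseteq H_j$, $1\le j\le q$, *$\delta$-complete* if $M(u)\le\delta\|u\|^2$ whenever $u\in H_j$ is orthogonal to $V_j$. Training produces small subspaces of this kind.

**Lemma A.2.** *Let $\lambda\le1$ and let $T$ satisfy (5). With probability at least $0.99$, every $\eta$-minimizer of (3) gives $3^{q+1}\lambda$-complete subspaces of total dimension $m\le2\lambda^{-4}$.*

Define the seminorm $\|a\|_{\mathcal D}=(\mathbb E_\tau\langle f_\tau,a\rangle^2)^{1/2}$, which is at most $\|a\|$. If $M(u)$ is small, the tasks barely correlate with any Wick multiple of $u$.

**Lemma A.3.** *For $u\in H_j$ and $w\in H_l$, equation (7) holds and*
$$\|u\diamond w\|_{\mathcal D}\le\sigma^{-j}\rho^{-l/2}\sqrt{M(u)}\,\|w\|.$$

The main lemma says that complete subspaces can replace any hidden polynomials. They need not contain those polynomials, which the tasks may not determine.

**Lemma A.4.** *Fix $q,r,\Gamma,\rho$ and $\varepsilon>0$. There are $\delta>0$ and $B<\infty$ with the following property. Take any $d$, $\mathcal D$, $p$ and $\delta$-complete subspaces with feature map $\psi$. Then each $g\in\mathcal G$ has a $B$-Lipschitz companion $g^*:\mathbb R^m\to[-1,1]$ such that*

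$$\|g^*\circ\psi\|^2\le\|g\circ p\|^2+\varepsilon,\qquad \mathbb E_\tau\sup_{g\in\mathcal G}\big|\langle f_\tau,\,g\circ p-g^*\circ\psi\rangle\big|\le\varepsilon .$$

*If $q=1$ and $\sigma\le\varepsilon/(2\Gamma\sqrt r)$, one can take $B=\Gamma\sqrt r$ and $\delta=\sigma^2\varepsilon^2/(4\Gamma^2r)$.*

**Proof of Theorem 3.1.** Part 1 is Lemma A.1. For part 2, take $\delta,B$ from Lemma A.4 with $\varepsilon=\epsilon/6$, and set

$$\lambda_0=\min\Big\{\frac{\delta}{3^{q+1}},\ \frac{\epsilon}{10(B+1)},\ \frac1{100}\Big\}.$$

In the explicit case this is at least the stated value. Condition on training data for which Lemma A.2 holds.

The bounded cells have diameter at most $\lambda$. Since $\mathbb E|\psi(x)|^2=m$, the outer cell has probability at most $\lambda^2$. So each $g^*\circ\psi$ is within $(B+1)\lambda$ in $L^1(\gamma)$ of a $[-1,1]$-valued function $\bar g$ that is constant on cells. The number $J$ of cells is at most $(8\lambda^{-6}+1)^m+1$, so (5) gives $16J/n'\le\lambda^2$.

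Condition also on the task and mean of the test prompt. Let $\bar f$ be the conditional mean of the label given the cell. The number $c$ of examples in a cell of probability $\pi$ is binomial, so $\mathbb E[1/(c+1)]\le1/(n'\pi)$. If the query's cell has $c\ge1$, then (4) is within $2/n'$ of the average label in that cell, and this average has variance at most $2/(c+1)$. If $c=0$, then $|\tilde y-\bar f|\le2$. Summing over cells,

$$\mathbb E(\tilde y-\bar f)^2\le\frac{8J}{n'}+\frac8{n'^2}\le\lambda^2 .$$

The prediction depends on the query only through its cell. Hence $\mathbb E(\tilde y-y)^2=\mathbb E(\tilde y-\bar f)^2+\mathbb E(\bar f-y)^2$, and $\bar f$ is at least as good as any $\bar g$. Average over the test mean, after which the query has law $\gamma$. For every $\tau$ and $g$,

$$\mathbb E[(\tilde y-y)^2\mid\tau]\le\mathbb E[(g\circ p-y)^2\mid\tau]+\|g^*\circ\psi\|^2-\|g\circ p\|^2+2\langle f_\tau,g\circ p-g^*\circ\psi\rangle+4(B+1)\lambda+\lambda^2 .$$

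Take the infimum over $g$, the expectation over $\tau$, and the infimum over $p$. By Lemma A.4, the excess is at most $3\varepsilon+5(B+1)\lambda\le\epsilon$.

For $\pm1$ labels, use $\operatorname{sign}(\tilde y)\bar f\ge|\bar f|-2|\tilde y-\bar f|\ge\bar g\bar f-2|\tilde y-\bar f|$. The same averaging bounds the classification error by $\mathrm{OPT}(\ell_1)+(\varepsilon+(B+1)\lambda)/2+\lambda$. ∎

**Proof of Corollary 3.2.** Normalize $\|p_a\|=1$. Carbery & Wright (2001) give $\Pr[|p_a|\le\theta]\le Cq\theta^{1/q}$ for an absolute constant $C$. Evaluate the multilinear extension of $b_\tau$ at the values $p_a/\theta$, clipped to $[-1,1]$. This is a $\sqrt r/\theta$-Lipschitz link, and it agrees with the classifier except with probability $Crq\theta^{1/q}$. Make this probability at most $\epsilon/2$ and apply Theorem 3.1 with accuracy $\epsilon/2$. ∎

### A.2. Training

**Proof of Lemma A.1.** The argument follows Burer & Monteiro (2005). The first two claims hold because $\|A\|_*$ is the minimum of $(\|K\|_F^2+\|Q\|_F^2)/2$ over factorizations $A=KQ^\top$.

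Consider a critical point with positive semidefinite Hessian, and put $G=\nabla\widehat L(A)$. Then $GQ=-\lambda K$ and $G^\top K=-\lambda Q$. It follows that $K^\top K=Q^\top Q$ and $\langle G,A\rangle=-\lambda\|K\|_F^2$.

We claim that $\|G\|_{\rm op}\le\lambda$. If $Q$ is invertible, then $G=-\lambda KQ^{-1}$ and $KQ^{-1}$ is orthogonal. Otherwise $Kc=Qc=0$ for a unit vector $c$. For unit vectors $a,b$, moving to $(K+sac^\top,Q+sbc^\top)$ changes the objective by $s^2(a^\top Gb+\lambda)+O(s^4)$, and the claim follows.

By convexity, every $A'$ now satisfies

$$\widehat\Phi(A')\ge\widehat L(A)+\langle G,A'-A\rangle+\lambda\|A'\|_*\ge\widehat L(A)+\lambda\|K\|_F^2=\widehat L_\lambda(K,Q).$$

So each critical point is either a global minimizer or has a negative Hessian eigenvalue.

The objective is a coercive polynomial, so every trajectory converges to a critical point by Łojasiewicz's theorem. The time-one map of the flow is smooth and has an invertible Jacobian everywhere. For such a map, the points that converge to an unstable fixed point form a null set (Lee et al., 2019). Every non-global critical point is an unstable fixed point. ∎

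**Proof of Lemma A.2.** Below, $C$ denotes constants depending only on $q$, and $\phi_{\rm q}=\phi(\mu,x_{\rm query})$. Gaussian hypercontractivity states that a polynomial of degree at most $q$ has $L^s$ norm at most $(s-1)^{q/2}$ times its $L^2$ norm, for $s\ge2$. Since $|y_i|\le1$, for every unit vector $a$ we get

$$\|a^\top\phi_{\rm q}\|_{L^s},\ \|a^\top\bar\phi\|_{L^s}\le(s-1)^{q/2}. \tag{8}$$

Comparison with $K=Q=0$ shows that an $\eta$-minimizer has $\|K\|_F^2+\|Q\|_F^2\le2/\lambda$ and $\|A\|_*\le1/\lambda$. Since $\sum_j\|Q^{(j)}\|_F^2\le\|Q\|_F^2$, we obtain $m\le2\lambda^{-4}$.

*Step 1: the population objective is nearly minimal.* Let $X_t=\bar\phi\,\phi_{\rm q}^\top$ for prompt $t$, and let $Z=\sum_t\xi_tX_t$ with independent random signs $\xi_t$. Tropp (2016) proves, for independent centered $N\times N$ summands, that

$$\mathbb E\|Z\|_{\rm op}\lesssim\sqrt{v\log 2N}+\log(2N)\big(\mathbb E\max_t\|X_t\|_{\rm op}^2\big)^{1/2},$$

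where $v$ is the larger of $\|\mathbb EZZ^\top\|_{\rm op}$ and $\|\mathbb EZ^\top Z\|_{\rm op}$. By (8) and Hölder's inequality, $v\le9^qNT$, and $\|X_t\|_{\rm op}$ has $L^s$ norm at most $(2s)^qN$. Taking $s=2+\log T$ gives

$$\mathbb E\|Z\|_{\rm op}/T\le C\sqrt\zeta,\qquad \zeta:=N\log^{q+1}(T)/T\le1 .$$

For $\|A\|_*\le1/\lambda$, (8) bounds the $L^4$ norm of $\hat y-y$ by $R=1+7^q/\lambda$. Put $b=R^2/\sqrt\eta\le C\lambda^{-3}$. Let $L_b$ and $\widehat L_b$ use the truncated loss $\min\{(\hat y-y)^2,b^2\}/2$, which is $b$-Lipschitz in $\hat y$. Then $\widehat L_b\le\widehat L$, and $L\le L_b+\eta$ on this ball. Symmetrization and contraction give

$$\mathbb E\sup_{\|A\|_*\le1/\lambda}|L_b(A)-\widehat L_b(A)|\le\frac{4b}{\lambda T}\,\mathbb E\|Z\|_{\rm op}+\frac1{\sqrt T}\le C\lambda^{-4}\sqrt\zeta .$$

A fixed minimizer $A^\star$ of $\Phi$ lies in the same ball, so $\mathbb E|\widehat L(A^\star)-L(A^\star)|\le R^2/\sqrt T$. By (5) and Markov's inequality, both deviations are at most $\eta$ with probability $0.99$. On this event every $\eta$-minimizer satisfies

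$$\Phi(A)\le\widehat\Phi(A)+2\eta\le\widehat\Phi(A^\star)+3\eta\le\min\Phi+4\eta. \tag{9}$$

*Step 2: completeness.* Let $u\in H_j$ be a unit vector orthogonal to $V_j$. Choose the unit vector $a$ with $a^\top\phi(\mu,x)=u(z)$. This is where the descriptor is used. By (6), the derivative of $L$ in the direction $aa^\top$ is

$$D=\mathbb E\big[\hat y\,(a^\top\bar\phi)\,u(z_{\rm query})\big]-M(u).$$

By (8), $\Phi(A+saa^\top)\le\Phi(A)+sD+9^qs^2/2+\lambda|s|$. Optimizing over $s$ and using (9) gives $|D|\le\lambda+\sqrt{8\cdot9^q\eta}=2\lambda$.

Write $\hat y=\sum_c(K_c^\top\bar\phi)(Q_c^\top\phi_{\rm q})$. The variable $z_{\rm query}$ is independent of $(\bar\phi,\mu)$. Integrating it out replaces $(Q_c^\top\phi_{\rm q})u(z_{\rm query})$ by a polynomial $w_c(\bar\mu)$, and

$$\sum_c\|w_c\|^2=|Q^{(j)\top}u|^2\le\lambda^3 .$$

By (8), the first term of $D$ is at most $3^q\sum_c|K_c|\,\|w_c\|\le\sqrt2\,3^q\lambda$ in absolute value. Hence $M(u)\le(2+\sqrt2\,3^q)\lambda\le3^{q+1}\lambda$. ∎

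### A.3. From Attention Gradients to Hidden Features

We recall some standard facts (Nourdin & Peccati, 2012). Each $u\in H_j$ equals $I_j(U)$ for a symmetric tensor $U$ of order $j$, and $\|u\|^2=j!\,\|U\|_F^2$. The linear maps $I_j$ are defined by $e^{a^\top x-|a|^2/2}=\sum_jI_j(a^{\otimes j})/j!$, and extend to all tensors by symmetrization. With $\otimes_s$ denoting contraction of $s$ indices,

$$I_j(U)\,I_l(W)=\sum_{s=0}^{\min(j,l)}s!\binom js\binom ls I_{j+l-2s}(U\otimes_sW). \tag{10}$$

The term $s=0$ is the Wick product $u\diamond w$, which is commutative and associative. The term $s=j$ is $\partial_uw:=\langle U,\nabla^jw\rangle$, which is zero if $l<j$. For bounded degrees, the three bilinear maps $uw$, $u\diamond w$ and $\partial_uw$ are bounded by constants independent of $d$.

**Proof of Lemma A.3.** Since $x=\sigma z+\sqrt\rho\,\bar\mu$, Gaussian conditioning gives

$$\mathbb E\big[e^{a^\top z-|a|^2/2}\,e^{b^\top\bar\mu-|b|^2/2}\mid x\big]=e^{c^\top x-|c|^2/2},\qquad c=\sigma a+\sqrt\rho\,b .$$

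Comparing the terms of degree $j$ in $a$ and degree $l$ in $b$ proves (7) for $u=I_j(a^{\otimes j})$ and $w=I_l(b^{\otimes l})$. These span $H_j$ and $H_l$. Therefore

$$\sigma^j\rho^{l/2}\langle f_\tau,u\diamond w\rangle=\mathbb E_\mu\Big[w(\bar\mu)\,\mathbb E_z\big[f_\tau(\mu+\sigma z)u(z)\big]\Big].$$

Apply Cauchy–Schwarz in $\mu$, square, and average over $\tau$. ∎

**Proof of Lemma A.4.** We decompose polynomials into nearly independent Gaussian pieces, in the spirit of Nualart & Peccati (2005), De & Servedio (2014) and Herry et al. (2023). The new point is Step 4: every piece on which the tasks depend can be rebuilt from the learned features.

*Step 1: one link suffices.* We will prove that for each fixed $g\in\mathcal G$ and $\varepsilon>0$ there are $\delta,B$ for which a $B$-Lipschitz $g^*:\mathbb R^m\to[-1,1]$ always exists with

$$\|g^*\circ\psi\|^2\le\|g\circ p\|^2+\varepsilon,\qquad\|g\circ p-g^*\circ\psi\|_{\mathcal D}\le\varepsilon. \tag{11}$$

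To see that this suffices, note that $\Pr[|p|>b]\le r/b^2$. By the Arzelà–Ascoli theorem there is a finite $\mathcal G_0\subset\mathcal G$, independent of $d$ and $p$, such that each $g$ has some $g_0\in\mathcal G_0$ with $\|g\circ p-g_0\circ p\|\le\varepsilon/4$. Apply (11) to each $g_0$ with accuracy $\varepsilon/(2|\mathcal G_0|)$, and set $g^*=g_0^*$.

*Step 2: passing to a limit.* Suppose the claim fails for some $g$ and $\varepsilon$. Then for each $\nu\in\mathbb N$ there is an instance $(d,\mathcal D,p,V)$ that is $1/\nu$-complete and has no $\nu$-Lipschitz $g^*$ satisfying (11).

Take all limits along a fixed nonprincipal ultrafilter on $\mathbb N$. Let $\mathbf L$ be the ultraproduct of the spaces $L^2(\gamma)$. It is the Hilbert space of norm-bounded sequences of functions, modulo those whose norms tend to zero. Let $\mathbf H_j$ and $\mathbf V_j$ be the closed subspaces given by sequences in $H_j$ and $V_j$. Let $\mathbf H$ be the algebraic sum of the $\mathbf H_j$. The seminorm $\|\cdot\|_{\mathcal D}$ passes to $\mathbf L$. The three bilinear maps pass to $\mathbf H$ and are continuous in each pair of degrees. Define

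$$\mathbf N_j=\{u\in\mathbf H_j:\ \|u\diamond w\|_{\mathcal D}=0\text{ for all }w\in\mathbf H\}.$$

This subspace is closed, its elements have seminorm zero, and $\mathbf N_j\diamond\mathbf H_l\subseteq\mathbf N_{j+l}$. For $j\le q$, an element of $\mathbf H_j$ orthogonal to $\mathbf V_j$ is represented by a sequence orthogonal to $V_j$. By Lemma A.3 it lies in $\mathbf N_j$. Thus

$$\mathbf H_j\ominus\mathbf N_j\subseteq\mathbf V_j\qquad(1\le j\le q), \tag{12}$$

where $\ominus$ denotes the orthogonal complement.

*Step 3: primitive elements are Gaussian.* For $j\ge1$, let $\mathbf D_j$ be the closed span of all $v\diamond w$ with $v\in\mathbf H_s$, $w\in\mathbf H_{j-s}$ and $0<s<j$. Call the elements of $\mathbf P_j=\mathbf H_j\ominus\mathbf D_j$ *primitive*.

Let $u=I_j(U)$ be primitive and $0<s<j$. Viewed as a $d^s\times d^{j-s}$ matrix, $U$ has operator norm tending to zero. Otherwise its symmetrized top singular vectors would give $v,w$ with $\langle u,v\diamond w\rangle\ne0$. This has three consequences, for $a,b\in\mathbf H$.

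- We have $ua=u\diamond a+\partial_ua$. Indeed, the terms of (10) with $0<s<j$ vanish in the limit, since $\|U\otimes_sW\|_F$ is at most that operator norm times $\|W\|_F$.
- We have $\partial_u(ab)=a\,\partial_ub+b\,\partial_ua$. The other terms in the Leibniz rule are multiples of $\langle U,\nabla^sa\otimes\nabla^{j-s}b\rangle$, each at most that operator norm times $|\nabla^sa|\,|\nabla^{j-s}b|$. If $a$ has degree at most $l$, then $\mathbb E|\nabla^sa|^2\le l^s\|a\|^2$. Hypercontractivity thus bounds both factors in $L^4$, uniformly in $d$.
- If $u'$ is also primitive, then $\partial_uu'=\langle u,u'\rangle$. This is immediate when $u'$ has degree at most $j$. When its degree is larger, both sides vanish, by the operator norm bound for $u'$.

Let $\mathbf u=(u_1,\dots,u_k)$ be orthonormal primitives, possibly of different degrees. For any polynomial $\Psi$ in $t\in\mathbb R^k$, these rules give $\partial_{u_i}\Psi(\mathbf u)=(\partial_i\Psi)(\mathbf u)$, and then

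$$u_i\diamond\Psi(\mathbf u)=(t_i\Psi-\partial_i\Psi)(\mathbf u).$$

This is the recurrence for the monic Hermite polynomials $\mathrm{He}_\alpha$. Therefore

$$u_1^{\diamond\alpha_1}\diamond\cdots\diamond u_k^{\diamond\alpha_k}=\mathrm{He}_\alpha(\mathbf u). \tag{13}$$

The left side has mean zero for $\alpha\ne0$. So the moments of $\mathbf u$ converge to those of $\mathcal N(0,I_k)$, and hence so does its law. Fix representatives of the $u_i$. By uniform integrability, $F\mapsto F(\mathbf u)\in\mathbf L$ preserves the Gaussian $L^2$ norm on continuous functions of polynomial growth.

*Step 4: active primitives are generated by the learned features.* For $j\le q$, call the elements of $\mathbf P_j\cap\mathbf N_j$ *silent*, and those of $\mathbf A_j=\mathbf P_j\ominus(\mathbf P_j\cap\mathbf N_j)$ *active*. By induction on $j$, the space $\mathbf H_j$ is the closed span of Wick products of active and silent primitives with total degree $j$.

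In particular, $\mathbf D_j$ is the closure of $\mathbf D_j'+\mathbf D_j''$. Here $\mathbf D_j'$ is spanned by the Wick products of two or more active primitives. The space $\mathbf D_j''$ is spanned by the products of two or more primitives that include a silent one, so $\mathbf D_j''\subseteq\mathbf N_j$.

These two spaces are orthogonal. To check this for one product from each, orthonormalize the active and the silent factors separately in each degree, and apply (13). The first product expands in Hermite polynomials with no silent variable. The second expands in Hermite polynomials that each contain one.

Let $\mathbf B_j$ be the closed span of the ordinary products $v_1\cdots v_k$ with $k\ge0$, $v_i\in\mathbf V_{j_i}$ and $\sum_ij_i\le j$. By continuity, $\mathbf B_i\mathbf B_l\subseteq\mathbf B_{i+l}$. We show by induction that

$$\mathbf A_j\subseteq\mathbf B_j\qquad(1\le j\le q). \tag{14}$$

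The induction hypothesis and (13) give $\mathbf D_j'\subseteq\mathbf B_j$. Take $v\in\mathbf H_j\ominus\mathbf N_j$, and write $v=v_0+v_1$ with $v_0\in\mathbf P_j$ and $v_1\in\mathbf D_j$. Both $v$ and $v_0$ are orthogonal to $\mathbf D_j''$. Hence so is $v_1$, which therefore lies in the closure of $\mathbf D_j'$. By (12), $v\in\mathbf B_j$, and so $v_0=v-v_1\in\mathbf B_j$.

A primitive of degree $j$ is orthogonal to all such $v_0$ exactly when it lies in $\mathbf N_j$. So these $v_0$ are dense in $\mathbf A_j$, which proves (14).

*Step 5: averaging out the silent primitives.* Fix a small $\theta>0$. By Step 4 and (13), $p$ can be approximated arbitrarily well by polynomials in finitely many orthonormal primitives $\mathbf u=(\mathbf u',\mathbf u'')$, with $\mathbf u'$ active and $\mathbf u''$ silent. The link $g$ is Lipschitz, and bounded Lipschitz functions are dense in Gaussian $L^2$. So there is a Lipschitz $F$ with values in $[-1,1]$ and

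$$\|g\circ p-F(\mathbf u)\|\le\theta .$$

Let $\bar F(t')$ be the Gaussian average of $F(t',t'')$ over $t''$. It is Lipschitz, has values in $[-1,1]$, and satisfies $\|\bar F(\mathbf u')\|\le\|F(\mathbf u)\|$. Each Hermite polynomial in the expansion of $F-\bar F$ contains a silent variable. By (13), its value at $\mathbf u$ has seminorm zero. Passing to the limit of partial sums with the isometry of Step 3 gives

$$\|F(\mathbf u)-\bar F(\mathbf u')\|_{\mathcal D}=0 .$$

By (14), there are a polynomial map $\Psi$ and finitely many elements $\mathbf v$ of the spaces $\mathbf V_j$ with $\|\bar F(\mathbf u')-\bar F(\Psi(\mathbf v))\|\le\theta$. Clip the coordinates of $\mathbf v$ to a fixed interval, so large that clipping occurs with probability at most $\theta^2$. This changes $\bar F(\Psi(\mathbf v))$ by at most $2\theta$ in norm.

In instance $\nu$, each coordinate of $\mathbf v$ is $c^\top\psi$ with $|c|$ bounded uniformly in $\nu$. The clipped function therefore has the form $g^*_\nu\circ\psi$, where $g_\nu^*$ has values in $[-1,1]$ and Lipschitz constant at most some $B$ independent of $\nu$. In the limit,

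$$\|g^*\circ\psi\|\le\|g\circ p\|+4\theta,\qquad\|g\circ p-g^*\circ\psi\|_{\mathcal D}\le4\theta .$$

For small $\theta$, (11) thus holds in some instance $\nu>B$. This is a contradiction.

*The explicit case.* Let $q=1$, and let $w_a=\nabla p_a$, so that $|w_a|\le1$. Let $\Pi$ be conditional expectation given $\psi$, and let $P$ project $\mathbb R^d$ onto $V_1^\perp$. Define $g^*\circ\psi=\Pi(g\circ p)$. Then $g^*$ is $\Gamma\sqrt r$-Lipschitz, and the norm bound holds.

The operator $\mathsf Ta(x)=\mathbb E_za(\sqrt\rho\,x+\sigma z)$ is self-adjoint, commutes with $\Pi$, and multiplies $H_l$ by $\rho^{l/2}$. Since $(1-\rho^{l/2})^2\le l\sigma^2$, we have $\|(I-\mathsf T)(g\circ p)\|\le\sigma\Gamma\sqrt r$.

The Gaussian covariance identity in the coordinates $V_1^\perp$ reads

$$\langle\mathsf Tf_\tau,(I-\Pi)(g\circ p)\rangle=\int_0^1\mathbb E\big\langle P\nabla\mathsf Tf_\tau(x),\nabla(g\circ p)(x_s)\big\rangle\,ds .$$

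Here $x_s\sim\gamma$ agrees with $x$ on $V_1$ and is $s$-correlated with it on $V_1^\perp$. For smooth $g$, and then for all $g\in\mathcal G$ by approximation, we obtain

$$|\langle f_\tau,g\circ p-g^*\circ\psi\rangle|\le\sigma\Gamma\sqrt r+\Gamma\Big(\sum_a\mathbb E\langle\nabla\mathsf Tf_\tau,Pw_a\rangle^2\Big)^{1/2}.$$

Finally, $\nabla\mathsf Tf_\tau(\bar\mu)=(\sqrt\rho/\sigma)\,\mathbb E_z[f_\tau(\mu+\sigma z)z]$. By completeness, the right side has expectation at most $\sigma\Gamma\sqrt r+\Gamma\sqrt{r\delta}/\sigma\le\varepsilon$. ∎

### A.4. Proofs for Section 4

**Proof of Proposition 4.1.** We have $\dim H_q\ge d^q/q!$. So $H_q$ contains $\exp(\Omega_q(d^q))$ unit vectors at pairwise distance at least $1$. Let $g(t)$ be $t/3^q$, clipped to $[-1,1]$. For unit $p\in H_q$, hypercontractivity gives

$$\|p-3^qg\circ p\|\le\frac{\|p^2\|}{4\cdot3^q}\le\frac14 .$$

The corresponding functions $g\circ p$ are therefore at pairwise distance at least $3^{-q}/2$.

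Choose $p$ uniformly from this set, and let the only task have $\pm1$ labels of mean $g\circ p$. The excess loss of a predictor is its squared distance from $g\circ p$. Take $\epsilon_q=9^{-q}/50$. By Markov's inequality, with probability at least $1/2$ the learned function of the query is within $\sqrt{3\epsilon_q}<3^{-q}/4$ of $g\circ p$, and so identifies $p$. Inputs and descriptors are independent of $p$, and each label carries at most one bit. Fano's inequality gives the claim. ∎

**Proof of Proposition 4.2.** We use the standard correlation argument for statistical queries. Some nonzero combination of $k+1$ tent functions with disjoint supports is orthogonal to all polynomials of degree below $k$. Rescale it to obtain $g$.

Let $P_0$ be the law of a prompt with $s\le d/16$ inputs and independent uniform labels. The true law $P_w$ has density $R_w=\prod_i(1+y_ig(w^\top x_i))$ with respect to $P_0$. Since $|\mathbb E\,g(w^\top x)g(v^\top x)|\le|w^\top v|^k$,

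$$\big|\mathbb E_{P_0}(R_w-1)(R_v-1)\big|\le(1+|w^\top v|^k)^s-1\le s\,|w^\top v|^ke^{s(w^\top v)^2}.$$

For independent uniform $w,v$, the even moments of $w^\top v$ are at most those of $\mathcal N(0,1/d)$. The right side thus has second moment $O_k(d^{2-k})$. This bounds the squared Hilbert–Schmidt norm of the operator $\mathbb E_w(R_w-1)\otimes(R_w-1)$. Hence every $\chi$ with $|\chi|\le1$ satisfies

$$\mathbb E_w(\mathbb E_{P_w}\chi-\mathbb E_{P_0}\chi)^2=O_k(d^{1-k/2}). \tag{15}$$

Let the oracle return $\mathbb E_{P_0}\chi$ whenever this answer is valid. By (15) and a union bound, it always does so, except with probability $o(1)$ over $w$. The learner then outputs a predictor $\tilde y_0$ that does not depend on $w$. We may clip it to $[-1,1]$.

Apply (15) to the test prompt with $\chi=\tilde y_0\,y_{\rm query}$, which has mean zero under $P_0$. This gives $\mathbb E_w|\mathbb E_{P_w}\chi|=o(1)$. The excess loss of $\tilde y_0$ is at least $\|g\|^2-2\mathbb E_{P_w}\chi$, and the claim follows. ∎

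**Proof of Proposition 4.3.** Since $y_1^2=1$, the quadratic part of the loss does not depend on $w$. Put $\xi=w^\top x_1$ and $\xi'=w^\top x_{\rm query}$. These are standard Gaussians with correlation $\rho$. For even $g$, the linear part of the loss is determined by

$$\mathbb E\left[y_1y_{\rm query}\binom1{x_1}\binom1{x_{\rm query}}^{\!\top}\right]=\mathbb E[g(\xi)g(\xi')]\begin{pmatrix}1&0\\0&\rho I_d\end{pmatrix}+\Delta(g)\begin{pmatrix}0&0\\0&ww^\top\end{pmatrix},$$

where $\Delta(g)=\mathbb E[g(\xi)g(\xi')(\xi\xi'-\rho)]$.

Take $g_s(t)=\max\{0,\sqrt\rho-\big||t|-s\big|\}$. For $s=0$ we have $\xi\xi'<\rho$ wherever the integrand is nonzero, so $\Delta(g_0)<0$. Given $|\xi|=a$ and $|\xi'|=b$, the mean of $\xi\xi'$ is $ab\tanh(\rho ab/(1-\rho^2))$. This exceeds $\rho$ when $ab$ is large, so $\Delta(g_s)>0$ for large $s$. By continuity, $\Delta(g_s)=0$ for some $s$. For that link the loss does not depend on $w$. ∎
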